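# Finite Populations Under Proportional Selection and Gaussian Mutation: An Exact Criterion for Optimal Equilibria on Smooth Periodic Landscapes

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines when a large finite population, evolving by proportional selection and small Gaussian mutations without crossover, settles on the global maximum of its fitness function. The fitness functions are smooth, positive and periodic, with finitely many critical points per period, in any fixed dimension. The population size $N$ tends to infinity and the mutation scale $\sigma$ tends to zero at arbitrary rates. We prove that the equilibrium mean fitness tends to the global maximum for all such functions, of all periods, if and only if $N\sigma$ has no finite positive limit point. When $N\sigma\to0$, the equilibrium obeys Wright's law, fitness to the power $2N$, on the logarithmic scale. No other scaling has this property for the whole class. When $N\sigma$ tends to a positive constant, there are functions on which the whole population, with overwhelming probability, stays below any prescribed fraction of the optimal fitness. Much smaller and much larger populations both optimize these same functions.**

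## I. Introduction

THE infinite population model gives a simple reason why a genetic algorithm should optimize globally. Selection multiplies the population density by the fitness function, so the highest peak prevails when mutation is small. Ermakov and Zhigljavsky [2] and Qi and Palmieri [1] developed this picture in continuous space. Qi and Palmieri intended it as a guide to finite populations. They warned that sampling errors can lead to a local optimum, and they left open the convergence behavior of a finite population.

We answer this question at equilibrium, for smooth periodic fitness functions and parameters held constant during a run. One might expect that any large population with small mutations will do, or else that the population must exceed a threshold depending on the mutation scale. Both expectations are wrong. The algorithm succeeds when $1\ll N\ll1/\sigma$ and when $N\gg1/\sigma$, and it can fail completely in between.

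Earlier convergence theorems take the limits one after the other, or strengthen selection. Song and Li [3] re-examined the limit $N\to\infty$ of [1] over a fixed number of generations. Estimates uniform in time are known for a fixed mixing mutation kernel [4], with constants that deteriorate as the mutation shrinks. Neto *et al.* [5] obtain concentration on the global maxima by passing first to a mean-field equation and then to small mutation. Borghi and Pareschi [6] treat a kinetic model under sufficiently strong selection. Cerf [7] proves convergence above a critical population size, on a finite space and with selection pressure tending to infinity. Here the selection rule is fixed, and $N$ and $\sigma$ vary together. Two other disciplines have studied closely related questions.

1) Results from physics: Kessler *et al.* [8] described a finite population on a smooth landscape as a moving pulse. Brotto, Bunin and Kurchan [9] observed that, for very weak gradients, the pulse behaves as a particle at a temperature proportional to $1/N$. They also noted that detailed balance is lost for stronger gradients. In our parameters the pulse is nearly neutral only if $\sigma N^{3/2}\ll1$. Champagnat and Hass [10] proved convergence to a deterministic motion inside that range, for a related model. Beyond it the population is a traveling wave with a different genealogy [11]. We show that the thermal law nevertheless holds, on the logarithmic scale, throughout the larger range $N\sigma\ll1$.

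2) Results from population genetics: An equilibrium weight equal to mean fitness to the power $2N$ goes back to Wright [12]. Lande [13] obtained it for a continuous trait with constant variance, and Sella and Hirsh [14] obtained it for rare mutations. Manhart, Haldane and Morozov [15] studied the limits of the underlying reversibility under strong selection. Our counterexample exploits such a loss of reversibility, together with the crossing of a valley by a single lineage [16]. Populations are also known to prefer lower peaks when mutation is strong [17] or when they are small [18], and small populations can have a temporary advantage on rugged landscapes [19]. The failure proved here occurs at equilibrium, on a fixed smooth landscape, as $N\to\infty$ and $\sigma\to0$.

3) Outline: Section II defines the algorithm, and Section III states the theorems. Section IV gives the four estimates on which they rest, and Section V discusses their scope. The proofs are in the appendices. They follow the general approach of Freidlin and Wentzell [20], which compares the exponential costs of rare transitions. The idea of producing a descent by reversing the sign of selection goes back to Maruyama and Kimura [21].

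## II. Formulation of the Algorithm

The feasible region is the torus $\mathcal F=\mathbb R^m/R\mathbb Z^m$, that is, a cube of side $R$ with periodic boundaries. We call a fitness function $g$ on $\mathcal F$ *admissible* if:

a) $g$ is positive and infinitely differentiable;

b) $g$ has finitely many critical points.

The critical points may be degenerate, and there may be several global maxima. Write
$$g^*=\max g,\qquad V=\log g,\qquad V^*=\log g^*,\qquad D=V^*-\min V.$$
The algorithm is the selection and mutation scheme of [1].

**S1:** Start from any population $X_0=(x_0^1,\dots,x_0^N)\in\mathcal F^N$.

**S2:** (Selection) Each of $N$ children independently chooses a parent, taking $x_k^j$ with probability $g(x_k^j)/\sum_l g(x_k^l)$.

**S3:** (Mutation) Each child is placed at the position of its parent plus $\sigma\xi$, where the vectors $\xi$ are independent standard Gaussians. The children form $X_{k+1}$. Return to **S2**.

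The transition density is bounded below. Hence the law of $X_k$ converges, from every start, to a unique equilibrium $\pi=\pi_{N,\sigma}$.

We write $\langle f\rangle$ and $\operatorname{Var}f$ for the mean and variance of a function $f$ over the members of a population. The *range* of a population is $\max_iV(x^i)-\min_iV(x^i)$. The open ball of radius $r$ about $x$ is $B(x,r)$, and $O^N$ is the set of populations contained in $O$.

A *scaling* is a sequence of pairs $(N,\sigma)$ with $N\to\infty$ and $\sigma\to0$. Limits, and the word "eventually," refer to this sequence. The letters $C$ and $c$ denote positive constants that do not depend on $N$, $\sigma$ or the population. A scaling *optimizes* $g$ if
$$E_\pi\langle g\rangle\longrightarrow g^*. \tag{1}$$

## III. Equilibrium Laws and Convergence Results

We begin with populations that are small compared with $1/\sigma$.

*Theorem 1 (Wright's Law): Let $g$ be admissible, and consider a scaling with $N\sigma\to0$. For every nonempty open set $O\subseteq\mathcal F$,*
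$$\lim\frac1N\log\pi(O^N)=2\log\frac{\sup_Og}{g^*}. \tag{2}$$
*Moreover, for $0<\gamma<g^*$,*
$$\limsup\frac1N\log\pi\{\min_ig(x^i)\le\gamma\}\le2\log\frac{\gamma}{g^*}. \tag{3}$$
*In particular, the scaling optimizes $g$.*

The proof is in Appendix E. The population behaves like simulated annealing on $\log g$ at temperature $1/(2N)$, although the algorithm has no temperature parameter and is not assumed to be reversible.

Formula (2) suggests that a larger population can only help. The next theorem shows otherwise.

*Theorem 2 (Failure at Intermediate Sizes): Let $m\ge1$, $0<\kappa<\infty$ and $\epsilon>0$. There are a period $R$ and an admissible $g$ such that, for every scaling with $N\sigma\to\kappa$, eventually*
$$\pi\{\max_ig(x^i)>\epsilon g^*\}\le2e^{-N}. \tag{4}$$

The proof is in Appendix F. The function is a broad hill together with a higher, narrow peak. It does not depend on $N$ or $\sigma$, so even the narrow peak is eventually much wider than a mutation step.

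For still larger populations, the prediction of the infinite population model is correct again.

*Theorem 3 (Very Large Populations): A scaling with $N\sigma\to\infty$ optimizes every admissible $g$.*

The proof is in Appendix G. Thus, as $\sigma\to0$, the function of Theorem 2 (with $\epsilon<1$) is optimized with $N\sim\sigma^{-1/2}$ and with $N\sim\sigma^{-2}$, but not with $N\sim\kappa/\sigma$. These results lead to a complete classification, proved in Appendix H.

*Theorem 4 (Necessary and Sufficient Conditions): Fix a dimension $m$ and a scaling.*

a) *The scaling optimizes every admissible function of every period if and only if $|\log(N\sigma)|\to\infty$.*

b) *Formula (2) holds for every admissible function of every period, and every nonempty open $O$, if and only if $N\sigma\to0$.*

## IV. The Cost of Moving a Population

A population can move in two ways. A single lineage can travel and then take over, or the population can travel as a whole. We say that an event of probability $e^{-s}$ has *cost* $s$. Lemmas 1–4 are proved in Appendices A–D.

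### A. Travel of a Single Lineage

*Lemma 1: There is a constant $C_m$, depending only on $m$, with the following property. Let $0<\phi\le1$ and $d\ge0$, and suppose that some member lies within distance $d$ of $y$. After $\lceil d/\sigma\rceil+\lceil\log_{10}N\rceil$ generations, at least $\phi N$ members lie within $\sigma$ of $y$ with probability at least*
$$\exp\left\{-(D+C_m)\left(\frac d\sigma+\frac{10}9\phi N+\log N+2\right)\right\}. \tag{5}$$

In the rest of this section, $g$ is admissible and the scaling satisfies $N\sigma\le1$. The next lemma shows that a cost of order $1/\sigma$ is unavoidable for a lineage whose fitness departs from that of the others.

*Lemma 2: For every $\eta>0$ there is $c>0$ such that eventually the following holds. If $X_0$ has law $\pi$, or has range at most $\eta/2$, then for every $k\ge0$ the range of $X_k$ exceeds $\eta$ with probability at most $e^{-c/\sigma}$.*

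### B. Travel of the Whole Population

Call a mutation *large* if $|\sigma\xi|>\sigma^{0.45}$. The Gaussian tail bound gives, eventually,
$$\Pr\{\text{a given generation contains a large mutation}\}\le\exp(-\sigma^{-1.05}). \tag{6}$$
We measure the level of a population by
$$U=\frac1\nu\log\langle g^\nu\rangle,\qquad \nu>0, \tag{7}$$
which lies between the smallest and largest values of $V$ in the population.

*Lemma 3: Let $0<\lambda<2$ and $r>0$. There are $\nu,\eta,C_0>0$ such that eventually, whenever $X_k$ has range at most $\eta$,*
$$E\left[e^{-\lambda N(U_{k+1}-U_k)}\mathbf 1_{\{\text{no large mutation}\}}\,\middle|\,X_k\right]\le e^{C_0N\sigma^2}. \tag{8}$$
*If, in addition, no member lies within $r$ of a critical point, then the right side can be replaced by $e^{-N\sigma^2}$.*

Roughly speaking, a population of small range pays at least $2N$ for each unit of descent in $V$. To state the converse, put
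$$t=\min\{N,\lfloor\sigma^{-2/3}\rfloor\},\qquad T=\lceil\sigma^{-2}t^{-1/2}\rceil. \tag{9}$$
Let $I(x,y)$ be the infimum of the numbers $s$ with the following property. For every $\rho>0$ there is $r>0$ such that eventually, from every population with range at most $r$ and a member in $B(x,r)$, the chain enters $B(y,\rho)^N$ within $\rho T$ generations with probability at least $e^{-sN}$.

*Lemma 4: The function $I$ satisfies the triangle inequality, and $I(x,y)\le C\operatorname{dist}(x,y)$. If $x$ and $y$ lie in the closure of one gradient line of $V$, then*
$$I(x,y)\le2\,(V(x)-V(y))_+. \tag{10}$$

These lemmas explain the three regimes. If $N\sigma$ is small, lone lineages are too costly. Every descent then has the same price per unit, and the highest peak wins. If $N\sigma$ is large, a lineage reaches the best peak far more cheaply than the population can lose it. If $N\sigma$ is of order one, a lineage can step off a narrow peak and take over at little more than half the usual price, while a broad peak must still be left at the full price.

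## V. Conclusion and Discussion

For proportional selection and Gaussian mutation on admissible landscapes, the following has been established.

- **Global optimization:** The product $N\sigma$ alone decides whether a scaling optimizes the whole class. It must leave every compact subset of $(0,\infty)$.
- **Equilibrium law:** Wright's law holds on the logarithmic scale for the whole class exactly when $N\sigma\to0$.
- **Population size:** With the function and the mutation scale unchanged, enlarging the population can turn a nearly optimal equilibrium into an arbitrarily poor one.

The results have the following limits.

- **Time:** They concern equilibrium, which may take exponentially long to reach. They do not cover the adaptive mutation rules of [1].
- **Landscape:** In Theorem 2 both the function and its period depend on $\kappa$. We do not determine the values of $\kappa$ at which a given function fails.
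- **Operators:** Crossover is not included. The threshold $1/\sigma$ relies on the light tails of the mutation law.

## APPENDICES

### Appendix A. Proof of Lemma 1

Suppose that at least $j$ members lie within $\sigma$ of a point $z$. Let $\operatorname{dist}(z,z')\le\sigma$ and $j\le j'\le\min(10j,N)$. Each child independently falls within $\sigma$ of $z'$ with probability at least $p=c_me^{-D}j/N$, where $c_m=\min_{|u|\le2}\Pr\{|\xi-u|\le1\}$.

Form $j'$ disjoint groups of $s=\lfloor N/j'\rfloor$ children. Since $sp\le1$, each group contains such a child with probability at least $sp/2\ge c_me^{-D}/40$. So at least $j'$ children lie within $\sigma$ of $z'$ with probability at least $e^{-(D+C_m)j'}$, where $C_m=\log(40/c_m)$.

Apply this $\lceil d/\sigma\rceil$ times with $j=j'=1$, moving $z$ to $y$. Then keep $z=y$ and pass through the counts $\lceil10^{-i}\phi N\rceil$ for $i=\lceil\log_{10}N\rceil,\dots,0$. The first of these equals one. The values of $j'$ add up to at most $d/\sigma+\frac{10}9\phi N+\log N+2$. **Q.E.D.**

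### Appendix B. Proof of Lemma 2

Put $\gamma=\eta/2$, and choose $A>1$ so that eventually $(1-1/A)(1-1/N)\ge e^{-\gamma/4}$. Choose $0<\epsilon<\gamma/4$ so that
$$\theta=\frac{A+1}{Ae^{-\epsilon}+e^{\gamma/2}}<1,$$
and $\rho>0$ so that $V$ changes by at most $\epsilon/2$ over distance $\rho$. Start from an arbitrary population. Let $G_k$ be the event that, up to time $k$, every member lies within $\rho$ of its ancestor at time $0$.

Each selection probability is at most $e^D/N$. Summing over all possible ancestral lines gives
$$\Pr(G_n^c)\le2mnNe^{Dn}\exp\{-\rho^2/(2m\sigma^2n)\}.$$
Take $n=\lceil s/\sigma\rceil$ with $s>0$ a small constant. Then $\Pr(G_n^c)\le e^{-c/\sigma}$. On $G_n$ the range exceeds its initial value by at most $\epsilon$ up to time $n$. By the Markov property and stationarity, it therefore suffices to bound the probability that $G_n$ occurs and $X_n$ has range above $\eta$.

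On that event there is a level $\ell$, among the $N$ initial values of $V$, such that both initial groups $\{V\le\ell\}$ and $\{V\ge\ell+\gamma\}$ have descendants at time $n$. Fix $\ell$. Let $Y_k$ and $Y_k'$ count the descendants of the two groups, and let $w$ and $w'$ be their mean fitnesses divided by $\langle g\rangle$.

Suppose that $G_k$ occurs and both counts are positive. Comparing each member with its ancestor gives $w\le e^\epsilon$ and $w'\ge e^{\gamma-\epsilon}w$. Given the past,
$$E\frac{Y_{k+1}}{A+Y'_{k+1}}=wY_k\,E\frac1{A+B},$$
where $B$ is binomial with $N-1$ trials and mean $\mu=(1-1/N)w'Y_k'$. Use the identity $1/x=1/a-(x-a)/a^2+(x-a)^2/(a^2x)$ with $a=A+\mu$. Since the variance of $B$ is at most $\mu$,
$$E\frac1{A+B}\le\frac1a\left(1+\frac\mu{aA}\right)\le\frac1{a-\mu/A}\le\frac1{A+e^{\gamma/2}wY_k'}.$$
As $Y_k'\ge1$, it follows that
$$E\frac{Y_{k+1}}{A+Y'_{k+1}}\le\frac{Y_k}{Ae^{-\epsilon}+e^{\gamma/2}Y_k'}\le\theta\,\frac{Y_k}{A+Y_k'}. \tag{B1}$$
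Hence $\mathbf 1_{G_n}\mathbf 1_{\{Y_n'>0\}}Y_n/(A+Y_n')$ has expectation at most $N\theta^n$. The probability that $G_n$ occurs and both groups survive is thus at most $(A+N)N\theta^n$. Sum over $\ell$ and use $N\le1/\sigma$. **Q.E.D.**

### Appendix C. Proof of Lemma 3

It suffices to prove the bounds with every mutation conditioned not to be large. The mutations remain independent and symmetric, with covariance $(1-o(1))\sigma^2$ times the identity and third absolute moment $O(\sigma^3)$. Below, $\theta$ denotes errors that, for fixed $\nu$, are eventually as small as we wish if $\eta$ is small enough.

The values $Y_i=g^\nu(x_{k+1}^i)$ are independent and identically distributed given $X_k$. Let $\mu$ be their mean, and put $\zeta_i=Y_i/\mu-1$, $s^2=E\zeta_i^2$ and $p=\lambda N/\nu$. Then $|\zeta_i|\le\theta$. For $|z-1|\le\theta$, Taylor's formula gives
$$E(z+\zeta_i/N)^{-p}\le z^{-p}\left(1+(1+\theta)\frac{\lambda^2s^2}{2\nu^2}\right).$$
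Since $e^{-\lambda NU_{k+1}}=\mu^{-p}(1+\sum_i\zeta_i/N)^{-p}$, integrating out the $\zeta_i$ one at a time yields
$$\frac1N\log Ee^{-\lambda NU_{k+1}}\le-\frac\lambda\nu\log\mu+(1+\theta)\frac{\lambda^2s^2}{2\nu^2}. \tag{C1}$$

Put $v=\operatorname{Var}V$ and $G=\langle|\nabla V|^2\rangle$. The second derivative of $u\mapsto\log\langle e^{uV}\rangle$ is a reweighted variance of $V$. It lies between $(1-\theta)v$ and $(1+\theta)v$ for $0\le u\le\nu+1$. Consequently
$$\log\frac{\langle g^{\nu+1}\rangle}{\langle g\rangle\langle g^\nu\rangle}\ge(1-\theta)\nu v.$$
Expand the effect of mutation to second order, using $\Delta g^\nu=g^\nu(\nu^2|\nabla V|^2+\nu\Delta V)$. For $s^2$, split the variance into the parts due to the parent and to the mutation. This gives
$$\log\mu\ge\nu U_k+(1-\theta)\nu v+\tfrac12\sigma^2\left[(1-\theta)\nu^2G-\nu\|\Delta V\|_\infty-\theta\right],$$
$$s^2\le(1+\theta)\nu^2(v+\sigma^2G)+\theta\sigma^2.$$
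Set $C_0=\|\Delta V\|_\infty+3\|\nabla V\|_\infty^2+1$, which does not depend on $\nu$. Substitution in (C1) gives
$$\frac1N\log Ee^{-\lambda N(U_{k+1}-U_k)}\le-\left(\lambda-\frac{\lambda^2}2-\theta\right)v+\sigma^2\left(C_0-\frac{\lambda\nu G}4\right).$$
Choose $\nu$ so that $\lambda\nu|\nabla V|^2/4\ge C_0+1$ at all points at distance at least $r$ from the critical points. Then choose $\eta$ so that $\theta<\lambda-\lambda^2/2$. **Q.E.D.**

### Appendix D. Proof of Lemma 4

The triangle inequality follows from the strong Markov property, because a population in a small ball has small range. The other assertions will follow from a local estimate.

Fix a point $x$, a unit vector $e$, and numbers $\beta>0$, $0<\delta\le1$ and $K\ge1$. Write $\nabla V(x)=\alpha e+u$ with $u\perp e$, and put $\theta=|u|+\delta$. We shall prove that
$$\frac{I(x,x+\delta e)}\delta\le\frac{(\alpha-\beta)^2}{2\beta}+C\left(\theta\sqrt K+\theta^2K+\frac1K\right), \tag{D1}$$
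where $C$ depends only on $V$ and $\beta$.

Taking $\beta=K=1$ and using the triangle inequality gives $I(x,y)\le C\operatorname{dist}(x,y)$. So $I$ is Lipschitz in both arguments. If $\nabla V(x)=\alpha e\ne0$, take $\beta=|\alpha|$ and $K=1/\delta$. The right side of (D1) then tends to $2(-\alpha)_+$ as $\delta\to0$.

Now let $\gamma(s)$ be a gradient line, parametrized by length in either direction. The Lipschitz function $I(\gamma(0),\gamma(s))$ has upper right derivative at most $2(-\frac d{ds}V(\gamma(s)))_+$. Since $V$ is monotone along $\gamma$, integration gives (10). Continuity extends it to the endpoints.

To prove (D1), we first gather the population at one point. We then construct an auxiliary process that carries it to $x+\delta e$, and we bound the relative entropy of that process.

**1) Gathering the population.** *For every $\epsilon>0$ there is $\eta>0$ such that eventually the following holds. From any population of range at most $\eta$, and for any member $z$, the whole population lies within $\sigma^{0.4}$ of $z$ after $O(\log N)$ generations with probability at least $e^{-\epsilon N}$.*

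Fix a large integer $n$. By Lemma 1, we can place $\lceil N/n\rceil$ members within $\sigma$ of $z$ at cost at most $CN/n$. Mark that many such members, and mark their descendants. In the next $n-1$ generations, require the marked counts to be $\lceil jN/n\rceil$, $j=2,\dots,n$.

As long as no large mutation has occurred, the range is at most $2\eta$. The next count is then binomial, with parameter $p=(j-1)/n+O(\eta)+o(1)$. A binomial variable equals $Nq$ with probability at least
$$(N+1)^{-1}e^{-N\,\mathrm{KL}(q\|p)},\qquad\text{where}\quad\mathrm{KL}(q\|p)\le\frac{(q-p)^2}{p(1-p)}.$$
For $\eta$ small in terms of $n$, the total cost of these steps is at most
$$2N\sum_{j=1}^{n-1}\frac1{j(n-j)}=O\left(\frac{N\log n}n\right).$$
So, for large $n$, with probability at least $e^{-\epsilon N/2}$ either all requirements are met or a large mutation occurs. By (6), the second possibility is far less likely than this. Without it, all members end within $\sigma+n\sigma^{0.45}\le\sigma^{0.4}$ of $z$.

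**2) A neutral genealogy.** *If parents are chosen uniformly for $t$ generations, then all final members have the same initial ancestor with probability at least $e^{-CN/t}$.*

Trace the lineages backward. In one generation, $n$ lineages become on average
$$N\bigl(1-(1-1/N)^n\bigr)\le n-\frac{n(n-1)}{3N}.$$
If $1+u_k$ is the mean number after $k$ generations, Jensen's inequality gives $u_{k+1}\le u_k-u_k^2/(3N)$. Hence $u_k\le3N/k$. With probability at least $1/2$, at most $n_0=\lceil20N/t\rceil$ lineages remain after $\lfloor t/2\rfloor$ generations.

Since $N\sigma\le1$, we have $t^2/N\to\infty$. The remaining time therefore contains $n_0$ disjoint intervals, each of at least $cN/n_0^2$ generations. Starting with $n$ lineages, $2\le n\le n_0$, such an interval contains a merger with probability at least $c(n/n_0)^2$. The product of these bounds is at least $c^{n_0}(n_0!/n_0^{n_0})^2\ge e^{-Cn_0}$.

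**3) The auxiliary process.** Given $\rho$ and $\epsilon$, take $r<\min(\delta,\rho)/2$ small enough for part 1. Gather the population at a member $z\in B(x,r)$. Lift it to $\mathbb R^m$, with origin $z$ and first axis $e$. Call $y_1$ the longitudinal coordinate and the other coordinates transverse. On $B(0,2\delta)$, the function $V-\alpha y_1$ has Lipschitz constant at most $C\theta$.

The auxiliary law $Q$ uses the usual mutations and proceeds in rounds. Each round is independently a *reset* with probability $1/(Kt)$, and otherwise a *drive*.

- A drive is one generation of selection with fitness $e^{\beta y_1}$.
- A reset is $t$ generations with uniformly chosen parents. If $t<N$, its genealogy is conditioned on the event of part 2.

Call a reset *complete* if the event of part 2 occurs. A round is a complete reset with probability $p\ge c/(Kt)$.

The genealogy of a reset is independent of the mutations, and its law is invariant under permutations of the initial members. We therefore have the following property.

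(P) After $k$ generations of a reset, each member, and also each parent chosen from that generation, is distributed as a uniformly chosen initial member plus $k$ independent mutations.

After $n$ rounds, let $M_n=\langle y_1\rangle$ and $W_n=\operatorname{Var}y_1$. Let $S_n$ be the sum of the variances of all $m$ coordinates. Let $\tau$ be the first $n$ at which $M_n\ge\delta$, or two longitudinal coordinates differ by more than $\sigma^{0.04}$, or $n\ge\sigma^{-2}$.

Let $\mathcal G$ be the information in the round types, the genealogy and the longitudinal coordinates. It determines $\tau$ and is independent of the transverse mutations.

**4) Three estimates.** We claim that, under $Q$ and with sums over $n<\tau$,
$$E\sum W_n\le\frac\delta\beta+o(1),\qquad\sigma^2t\,E\tau\le C\delta+o(1),\qquad E\sum S_n\le CK\delta+o(1). \tag{D2}$$

Before $\tau$, the weights in a drive are uniform up to a factor $1+o(1)$. So a drive raises $M_n$ by $(1+o(1))\beta W_n$ on average. By (P), a reset leaves its mean unchanged. The last round overshoots $\delta$ by at most $\sigma^{0.04}$ plus $t$ times the largest mutation in the first $\lceil\sigma^{-2}\rceil$ rounds. That mutation has expected length $O(\sigma\sqrt{\log(1/\sigma)})$. Thus $EM_\tau\le\delta+o(1)$, and optional stopping gives the first estimate.

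For the second, put
$$\omega=\frac1{\sigma\sqrt t},\qquad\psi_n=1-\left|\langle e^{i\omega y_1}\rangle\right|^2.$$
Then $0\le\psi_n\le\min(1,\omega^2W_n)$. Let $\tilde\psi$ be the same quantity computed with weights $e^{\beta y_1}$. Under weights $e^{sy_1}$, $0\le s\le\beta$, the derivative in $s$ of the mean of $e^{i\omega y_1}$ is a covariance of modulus at most $2\omega W_n$. Hence $\tilde\psi\ge\psi_n-4\beta\omega W_n$. In a drive, since $t\le N$,
$$E\psi_{n+1}=\left(1-\frac1N\right)\left(1-e^{-1/t}(1-\tilde\psi)\right)\ge\frac1{2t}+\left(1-\frac2t\right)\tilde\psi.$$
A reset has probability at most $1/t$ and lowers $\psi_n$ by at most $\omega^2W_n$. Also $\omega\le\omega^2/t$, because $\sigma t^{3/2}\le1$. Altogether,
$$E[\psi_{n+1}-\psi_n\mid\text{past}]\ge\frac1{3t}-\frac{C\omega^2W_n}t.$$
Summing up to $\tau$ gives $\sigma^2t\,E\tau\le3\sigma^2t^2+CE\sum W_n$. Since $\sigma t\to0$, the second estimate follows.

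For the third, let $A_0=\sigma^{-1.2}$. After a complete reset put $A_{n+1}=t$. After any other round, let $A_{n+1}$ be $A_n$ plus the length of the round. Given $\mathcal G$, every member has mean square transverse distance at most $m\sigma^2A_n$ from one common point. This point is the common ancestor in the last complete reset, or the origin if there has been none. Hence
$$E[S_n\mid\mathcal G]\le W_n+m\sigma^2A_n.$$
A round has mean length at most $2$, so $E[A_{n+1}-A_n\mid\text{past}]\le2-pA_n$. Therefore
$$\sigma^2E\sum A_n\le CKt\,(2\sigma^2E\tau+\sigma^{0.8}).$$
As $t\sigma^{0.8}\to0$, this completes (D2).

**5) Arrival.** Each of the following statements holds with $Q$-probability tending to one.

- We have $\tau<\sigma^{-2}$, and the first $\tau$ rounds last $o(T)$ generations. Indeed, their mean duration is at most $2E\tau=O(1/(\sigma^2t))$.
- The diameter of the population stays $O(\sigma^{0.05})$ up to $\tau$. The waiting times for complete resets, counted in generations, have exponential tails on the scale $Kt\le K\sigma^{-2/3}$. So in the first $\lceil\sigma^{-2}\rceil$ rounds no waiting time exceeds $\sigma^{-0.9}$, and no mutation exceeds $\sigma^{0.95}$.
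- The ancestral line of the first member at round $\tau$ stays within $o(1)$ of the first axis. This is Kolmogorov's inequality given $\mathcal G$, since the total transverse variance along that line has mean $O(1/t)$.
- We have $\min_{n\le\tau}M_n\ge-o(1)$. Given its type, a round has nonnegative drift. Its variance is at most $(2W_n+\sigma^2)/N$ for a drive and, by (P), at most $W_n+\sigma^2t$ for a reset. By (D2), the martingale part of $M$ has total variance $O(1/t)$, and Doob's inequality applies.

Together they show that the population stays in $B(0,2\delta)$ and arrives within $o(1)$ of $\delta e$ in $o(T)$ generations. In the original coordinates it is then inside $B(x+\delta e,\rho)$.

**6) Relative entropy.** Follow $Q$ until $\tau$, or until an earlier round ends with a member outside $B(0,2\delta)$ or with diameter above $\sigma^{0.04}$. Afterward follow the true algorithm. Part 5 remains valid. Let $\mathcal H$ be the relative entropy of this process with respect to the true law $P$, with independent round types adjoined to $P$. We bound $\mathcal H$ by the chain rule.

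In a drive, both sets of selection weights are uniform up to a factor $1+o(1)$. The drive therefore contributes at most
$$\left(\tfrac12+o(1)\right)N\operatorname{Var}(V-\beta y_1)\le\left(\tfrac12+o(1)\right)N\left(|\alpha-\beta|\sqrt{W_n}+C\theta\sqrt{S_n}\right)^2. \tag{D3}$$

In a reset, the conditioning contributes nothing if $t=N$. Otherwise $t=\lfloor\sigma^{-2/3}\rfloor$, and by part 2 it contributes at most $CN/t\le CN\sigma^2t^2$. The remaining contribution is the expected sum, over all children, of $\log\langle g\rangle-V(\text{parent})$. By (P), it equals
$$N\sum_{k<t}E\left[\log\langle g\rangle_k-\langle V\rangle_k\right]\le CN\sum_{k<t}E\operatorname{Var}_kV\le CNt\,(\operatorname{Var}_0V+\sigma^2t), \tag{D4}$$
where $k$ counts generations within the reset. Here $\operatorname{Var}_0V\le C(W_n+\theta^2S_n)$.

Multiply the contribution of a reset by its probability $1/(Kt)$, add (D3), and sum over the rounds. By (D2) and the Cauchy–Schwarz inequality, $\limsup\mathcal H/N$ is at most $\delta$ times the right side of (D1).

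Finally, every event $\mathcal E$ with $Q(\mathcal E)>0$ satisfies the entropy inequality
$$\log P(\mathcal E)\ge-\frac{\mathcal H+\log2}{Q(\mathcal E)}.$$
Apply it to the arrival event and add the cost $\epsilon N$ of part 1. Since $\epsilon$ is arbitrary, (D1) follows. **Q.E.D.**

### Appendix E. Proof of Theorem 1

Fix $0<\epsilon<1/4$ so small that distinct critical values of $V$ differ by more than $4\epsilon$. Choose $\lambda<2$ with $(2-\lambda)(D+1)\le\epsilon$. Choose $r\le\epsilon$ so that $V$ varies by less than $\epsilon$ on $B(a,r)$ for each critical point $a$. Take $\nu$ and $\eta\le\epsilon$ from Lemma 3.

Run the chain in equilibrium for all $k\in\mathbb Z$, and divide time into blocks $J_j=[jT,(j+1)T)$. Note that
$$\sigma^2T\to0,\qquad N\sigma^2T\ge\sqrt N.$$
A *visit* to a critical point $a$ is a time at which some member lies in $B(a,r)$. Define
$$p_a=\Pr\{J_0\text{ contains a visit to }a\},\qquad q_a=p_ae^{-2NV(a)}.$$

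Call a quantity *negligible* if, for every $M$, it is eventually below $e^{-MN}$. Write $A\lesssim B$ if $A$ is at most $e^{C\epsilon N}B$ plus a negligible quantity, where $C$ depends only on $V$. Write $A\approx B$ if this holds in both directions.

Since $N\sigma\to0$, Lemma 2 and (6) allow us to discard two events over any $O(N)$ blocks: a large mutation, and a range above a fixed positive number. Both have negligible probability. The main task is to show that all the $q_a$ are equivalent.

**1) Following a gradient line.** Let $a$ be critical, let $a$ and $y$ lie in the closure of one gradient line, and let $0<\rho\le1$. Then
$$p_ae^{-2N(V(a)-V(y))_+}\lesssim\Pr\{\text{a visit to }a\text{ in }J_0,\text{ then entry to }B(y,\rho)^N\text{ within }T\text{ generations}\}. \tag{E1}$$
Indeed, Lemma 4 gives $I(x,y)\le Cr+2(V(a)-V(y))_+$ for every $x$ in the closure of $B(a,r)$. Finitely many of the starting balls in the definition of $I$ cover this compact set. Apply the strong Markov property at the first visit.

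**2) Descent after the last visit.** For $|\ell-V(a)|\le D+1$, let $\mathcal E(a,\ell)$ be the following event. At some time $k\in J_0$ a member has $V\le\ell$, and the latest visit time not exceeding $k$ is a visit to $a$. We claim that
$$\Pr\mathcal E(a,\ell)\lesssim q_ae^{2N\ell}. \tag{E2}$$

Fix $j\ge0$, and let $s$ be the first visit to $a$ in $J_{-j}$. Such a visit exists with probability $p_a$. Let $n_k$ and $n_k'$ count the times in $[s,k)$ that lie in $J_{-j}$ and after $J_{-j}$, respectively. Consider
$$\exp\{-\lambda N(U_k-U_s)-C_0N\sigma^2n_k+N\sigma^2n_k'\},$$
set permanently to zero upon a large mutation, a range above $\eta$, or any visit after $J_{-j}$. By Lemma 3 this is a nonnegative supermartingale.

Outside the discarded events, $U_s\ge V(a)-2\epsilon$, and $U_k\le\ell+\epsilon$ at the time $k$ of the event. By the maximal inequality, the part of $\mathcal E(a,\ell)$ whose latest visit lies in $J_{-j}$ has probability at most
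$$p_a\exp\{-\lambda N(V(a)-\ell-3\epsilon)+C_0N\sigma^2T-(j-1)_+\sqrt N\}.$$
Sum this over $j\le N$. By Lemma 3 again, the probability that $J_{-N},\dots,J_{-1}$ contain no visit and no discarded event is at most $e^{2ND-N^{3/2}}$, which is negligible. This proves (E2). It also shows that
$$\sum_ap_a\ge\frac1{2N}. \tag{E3}$$

**3) Links.** Call two distinct critical points *linked* if a gradient line runs from one to the other. *Any two critical points in a connected component $\mathcal K$ of $\{V\ge\ell\}$ are joined by a chain of links in $\mathcal K$.*

To see this, let $\Omega(x)\in\mathcal K$ be the limit of the ascending gradient flow from $x\in\mathcal K$. Suppose that $x_n\to x$ in $\mathcal K$ and $\Omega(x_n)=b$. The orbits of the $x_n$ pass arbitrarily near $a=\Omega(x)$. If $a\ne b$, they later leave a small closed ball about $a$ that contains no other critical point.

Let $y$ be a limit of their exit points. The times spent in the ball tend to infinity, so the backward orbit of $y$ stays in the ball and tends to $a$. Thus $a$ is linked to the higher critical point $\Omega(y)$, and a subsequence of the orbits passes arbitrarily near $\Omega(y)$. Repeating the argument, we reach $b$ in finitely many steps.

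Now partition $\mathcal K$ according to the class of $\Omega(x)$ under chains of links in $\mathcal K$. We have shown that the finitely many parts are closed. Since $\mathcal K$ is connected, there is only one.

**4) Balance.** *If $a$ and $b$ are linked and $V(a)>V(b)$, then $q_a\approx q_b$.*

From (E1) and stationarity, $p_ae^{-2N(V(a)-V(b))}\lesssim2p_b$. So $q_a\lesssim q_b$.

For the converse, use downward induction on $V(b)$. Let $\mathcal K$ be the component of $\{V\ge V(b)+2\epsilon\}$ that contains $a$. For each critical point $a'$, the ball $B(a',r)$ lies in $\mathcal K$ if $a'\in\mathcal K$, and is disjoint from $\mathcal K$ otherwise. By part 3 and the induction hypothesis, $q_{a'}\approx q_a$ for all critical $a'\in\mathcal K$.

Consider the alternating passages of the chain between the disjoint sets
$$\mathcal A=B(a,r)^N\qquad\text{and}\qquad\mathcal D=\mathcal F^N\setminus\mathcal K^N.$$
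Call a passage from $\mathcal D$ to $\mathcal A$ an ascent, and one from $\mathcal A$ to $\mathcal D$ a descent. In any run of consecutive blocks, the number of blocks in which an ascent ends is at most one plus twice the number in which a descent ends. Stationarity gives
$$\Pr\{\text{an ascent ends in }J_0\}\le2\Pr\{\text{a descent ends in }J_0\}. \tag{E4}$$

During a visit to $b$ the population is in $\mathcal D$. So (E1), applied from $b$ to $a$, shows that $p_b\lesssim\Pr\{\text{an ascent ends in }J_0\}$.

Suppose that a descent ends at time $k$. The population lay in $\mathcal K$ from its last time in $\mathcal A$ through time $k-1$. Hence the latest visit up to $k-1$ was to some $a'\in\mathcal K$. A child leaves $\mathcal K$ at time $k$, so, barring a large mutation, its parent has $V\le V(b)+3\epsilon$. By (E2), shifted by one generation, and (E4),
$$p_b\lesssim\sum_{a'\in\mathcal K}q_{a'}e^{2NV(b)}\lesssim q_ae^{2NV(b)}.$$
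This is $q_b\lesssim q_a$, and the induction is complete.

**5) The upper bounds.** Apply part 3 with $\mathcal K=\mathcal F$. By part 4, all the $q_a$ are equivalent. At a global maximum, $q_a\le e^{-2NV^*}$. By (E3), some $q_a$ is at least $cN^{-1}e^{-2NV^*}$. Hence
$$q_a\approx e^{-2NV^*}\quad\text{for every critical point }a. \tag{E5}$$
Summing (E2) over $a$ gives $\pi\{\min_iV(x^i)\le\ell\}\lesssim e^{-2N(V^*-\ell)}$. Letting $\epsilon\to0$ proves (3) and the upper bound in (2).

**6) The lower bound.** Let $y\in O$. Choose $\rho\le1$ so small that $B(y,3\rho)\subseteq O$ and that part 1 of Appendix D applies, with our $\epsilon$, to all populations in $B(y,\rho)$. By (E1) with $a=\Omega(y)$, and (E5), the probability $P_y$ that the chain is in $B(y,\rho)^N$ at some time in $J_0\cup J_1$ satisfies
$$e^{-2N(V^*-V(y))}\lesssim P_y.$$
If $T\le N^{10}$, it is enough to note that $\pi(O^N)\ge P_y/(2T)$.

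Otherwise $\sigma<N^{-5}$. After the entry, gather the population at cost $\epsilon N$. Compare the next $k\le T/N^3$ generations with generations having uniformly chosen parents. For the latter, the total variance satisfies
$$ES_{j+1}=(1-1/N)(ES_j+m\sigma^2),\qquad S_0\le\sigma^{0.8}.$$
As in (D4), their relative entropy with respect to the true law is at most $CN(N\sigma^{0.8}+kN\sigma^2)=o(1)$. Each member has moved from its ancestor by a Gaussian vector with variance $k\sigma^2=o(N^{-3})$ per coordinate. By the inequalities of Chebyshev and Pinsker, the true population lies in $O$ at each such time with probability at least $1/2$.

Counting the expected time spent in $O^N$ during $[0,4T)$ now gives
$$4T\,\pi(O^N)\ge P_y\,e^{-\epsilon N}\frac T{2N^3}.$$
In both cases $e^{-2N(V^*-V(y))}\lesssim\pi(O^N)$. Let $\epsilon\to0$ and take the supremum over $y\in O$. **Q.E.D.**

### Appendix F. Proof of Theorem 2

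We use an elementary bound, which is needed again in Appendix G. Suppose that, from every state, the chain enters a set $\mathcal A$ within $n_1$ generations with probability at least $\alpha$. Suppose also that, from every state in $\mathcal A$ and for every $n$, it enters a set $\mathcal B$ within $n$ generations with probability at most $(n+1)\gamma$. Running the stationary chain for $n_1\lceil N/\alpha\rceil$ generations shows that
$$\pi(\mathcal B)\le e^{-N}+\left(n_1\lceil N/\alpha\rceil+1\right)\gamma. \tag{F1}$$

It suffices to construct an example with $R=1$ for one value $\kappa_0\in(0,1)$. Dilating space by $\kappa/\kappa_0$ then gives an example for $\kappa$.

**1) The broad hill.** Let $H$ be large in terms of $m$ and $\epsilon$, and define
$$V_0(x)=\frac{3H}4\exp\Big\{(\log H)\sum_{i=1}^m(\cos2\pi x_i-1)\Big\}.$$
Its critical points are those with all coordinates in $\{0,\frac12\}$. The maximum is $V_0(0)=3H/4$, and every other critical value lies in $(0,1)$. Let $z=(\frac12,\dots,\frac12)$.

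Choose $r$ so that $V_0$ varies by less than $1$ on the ball of radius $r$ about each critical point. Apply Lemma 3 to $V_0$ with $\lambda=1.9$, obtaining $\nu$ and $\eta\le1$. Let $c$ be the constant of Lemma 2 for $V_0$ and $\eta$. Put
$$\kappa_0=\min\{1/2,\ c/(3H)\},$$
and let $N\sigma\to\kappa_0$. Choose $\rho<1/4$ so that $V_0\ge3H/4-\eta/2$ on $B(0,\rho)$, and put $\mathcal A=B(0,\rho)^N$.

Start the chain with fitness $e^{V_0}$ in $\mathcal A$. In each generation, a large mutation or a range above $\eta$ has probability at most $e^{-2HN}$, eventually.

If the range is at most $\eta$ and $3<U_k<3H/4-2$, then no member lies within $r$ of a critical point. Since $N\sigma^2\to0$, Lemma 3 shows that, whenever the range is at most $\eta$ and $U_k>3$,
$$E\left[e^{-\lambda NU_{k+1}}\mathbf 1_{\{\text{no large mutation}\}}\,\middle|\,X_k\right]\le e^{-\lambda NU_k}+2e^{-\lambda N(3H/4-2)}.$$
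A population with range at most $\eta$ and a member in $B(z,r)$ has $U\le3$. By optional stopping, the probability that a member enters $B(z,r)$ within $n$ generations is at most
$$(n+1)\left(2e^{-1.9N(3H/4-5)}+e^{-2HN}\right)\le(n+1)e^{-1.4HN}. \tag{F2}$$

**2) The narrow peak.** Choose $0<w<\min(r,1/10)$ with $3w\sqrt m\le\kappa_0/20$. Let $V$ be smooth, with finitely many critical points, and such that
$$V=V_0\ \text{outside }B(z,w),\qquad0\le V\le H,\qquad V(z)\ge H-1.$$
To obtain it, add a bump supported in $B(z,w/2)$, and then perturb slightly inside $B(z,w)$ to make the critical points there nondegenerate. Put $g=e^V$.

Let $\mathcal B$ be the set of populations with a member in $B(z,w)$. The chains for $V$ and $V_0$ agree until they enter $\mathcal B$. By (F2), we may take $\gamma=e^{-1.4HN}$ in (F1).

**3) Reaching the hill.** Choose a finite set $Y$ of points whose coordinates are all at distance at least $2w$ from $\frac12$, such that every point of $\mathcal F$ lies within $3w\sqrt m$ of $Y$. From any population, Lemma 1 with $\phi=1$ brings all members within $\sigma$ of some $y\in Y$. The cost is at most
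$$(H+C_m)\left(\frac1{20}+\frac{10}9+o(1)\right)N.$$
The ascending gradient flow of $V_0$ moves each coordinate of $y$ away from $\frac12$ and toward $0$ modulo $1$. It therefore avoids $B(z,w)$ and converges to $0$. By Lemma 4, $I(y,0)=0$ for the fitness $g$. So the chain goes on to enter $\mathcal A$ within $T$ generations with probability at least $e^{-N}$.

For large $H$ we may thus take $\alpha=e^{-1.2HN}$, with $n_1$ polynomial in $N$. Now (F1) gives $\pi(\mathcal B)\le2e^{-N}$ eventually. Outside $\mathcal B$, every member has fitness at most
$$e^{3H/4}\le e^{1-H/4}g^*\le\epsilon g^*.$$
**Q.E.D.**

### Appendix G. Proof of Theorem 3

For continuous $f$, Chebyshev's inequality shows that $\langle f\rangle_{k+1}-\langle gf\rangle_k/\langle g\rangle_k$ tends to zero in probability, uniformly in $X_k$. Hence, for fixed $n$, the mean $\langle f\rangle_n$ is approximated by $\langle g^nf\rangle_0/\langle g^n\rangle_0$. This is the repeated selection formula of [1], and it has the following consequence.

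(L) For $\phi,\epsilon>0$ and a level $\ell$, there is an $n$ with this property. If a fraction at least $\phi$ of the population has $V\ge\ell$, then after $n$ generations a fraction at least $1-\epsilon$ has $V\ge\ell-\epsilon$, with probability tending to one uniformly in the start.

Choose $\ell_0<\ell_1<\ell_2<V^*$ with no critical value in $[\ell_0,V^*)$. Put $f=g^\nu$, with $\nu$ so large that $\Delta f>0$ on $\{\ell_0\le V\le\ell_2\}$. Let $Z=\langle f\rangle$ and $z_i=e^{\nu\ell_i}$. By compactness there are $A,c>0$ such that
$$\tfrac12\Delta f(x)+A(f(x)-z)^2\ge c\qquad\text{for all }x\in\mathcal F,\ z\in[z_0,z_2]. \tag{G1}$$

Given the population, let $\zeta=f(\text{child})-Z$. This variable is bounded, and
$$E\zeta=\frac{\langle fg\rangle-\langle f\rangle\langle g\rangle}{\langle g\rangle}+\frac{\sigma^2}2\frac{\langle g\Delta f\rangle}{\langle g\rangle}+O(\sigma^3),\qquad E\zeta^2\le C(\operatorname{Var}f+\sigma^2).$$
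The first term of $E\zeta$ is at least $c\operatorname{Var}f$, because $g$ is an increasing function of $f$ with derivative bounded below. So $E\zeta\ge-C\sigma^2$ always. If $Z\in[z_0,z_2]$, then (G1) gives $E\zeta\ge c(\operatorname{Var}f+\sigma^2)$ eventually.

Fix a small $\lambda>0$, and use $Ee^{-\lambda\zeta}\le1-\lambda E\zeta+\lambda^2E\zeta^2$. The right side is at most $1$ if $Z\in[z_0,z_2]$. It is at most $e^{\lambda(z_2-z_1)}$ if $Z>z_2$. Since the children are independent,
$$E[e^{-\lambda NZ_{k+1}}\mid X_k]\le e^{-\lambda NZ_k}+e^{-\lambda Nz_1}\qquad\text{whenever }Z_k\ge z_0.$$
By optional stopping, the sets $\mathcal A=\{Z\ge z_1\}$ and $\mathcal B=\{Z<z_0\}$ satisfy the second hypothesis of (F1), with $\gamma=e^{-\lambda N(z_1-z_0)}$.

Since $1/\sigma=o(N)$, Lemma 1 brings a fraction $\phi$ of any population within $\sigma$ of a global maximum at cost at most $C\phi N+o(N)$. By (L), the chain then enters $\mathcal A$ in a bounded number of generations with probability tending to one. For small $\phi$ we may thus take $\alpha=\sqrt\gamma$ and $n_1=O(N)$. By (F1), $\pi\{Z<z_0\}\to0$.

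Let $\epsilon>0$. If $Z\ge z_0$, the fraction of members with $V\ge\ell_0-\epsilon$ is bounded below by a positive constant. Stationarity and (L) give
$$\liminf E_\pi\langle g\rangle\ge(1-\epsilon)e^{\ell_0-2\epsilon}.$$
Let $\epsilon\to0$ and $\ell_0\to V^*$. **Q.E.D.**

### Appendix H. Proof of Theorem 4

a) If $|\log(N\sigma)|\to\infty$, apply Theorem 1 to the terms with $N\sigma\le1$ and Theorem 3 to the others. Otherwise $N\sigma\to\kappa\in(0,\infty)$ along a subsequence. Theorem 2, with $\epsilon=1/2$, then gives a function for which (1) fails.

b) Sufficiency is Theorem 1. For necessity, suppose that $N\sigma\ge\kappa>0$ along a subsequence. Take a torus of diameter at most $\kappa/10$, and let
$$V(x)=\frac D{2m}\sum_{i=1}^m\cos(2\pi x_i/R).$$
Let $O$ be a ball about the minimum on which $V\le V^*-D+1$. Lemma 1, with $\phi=1$ and a stationary start, gives
$$\frac1N\log\pi(O^N)\ge-(D+C_m)\left(\frac1{10}+\frac{10}9\right)-o(1)$$
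along the subsequence. Formula (2) would require a limit of at most $-2(D-1)$. For large $D$ these are incompatible. **Q.E.D.**
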